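# The Exact Testing Error Curve of Wide Deep ReLU Classifiers Trained with Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting misclassification probability of sufficiently wide, Gaussian-initialized deep ReLU networks trained by unregularized stochastic gradient descent (SGD) with hinge loss. The result holds in every fixed dimension $d\ge2$, for every input density with a finite second moment and arbitrary label noise. With $N$ samples, a small step size $\eta$ and $T$ steps, the classifier is Bayes optimal when $1\ll\eta T\ll N^{1+1/d}$. When $\eta T/N^{1+1/d}\to\tau$, its error converges to a deterministic curve. The curve is an explicit average of one universal function, which we construct from a flow on a Poisson point process. The depth $K$ affects the curve only by multiplying time by $K(K-1)$. The same results hold for cross-entropy loss.

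**Index Terms.** Deep learning, hinge loss, testing error, overfitting, neural tangent kernel, Poisson process.

## 1 Introduction

### 1.1 Related Works

Cover and Hart [2] showed that the error of the nearest neighbor rule converges to $\mathbb E[2p(X)(1-p(X))]$, where $p$ is the conditional label probability. For neural classifiers trained by gradient methods, the available results are of three other kinds.

The first kind consists of upper bounds under early stopping. These cover kernel SGD with convex losses [3], shallow ReLU classifiers [4], and wide deep ReLU networks [5].

The second kind concerns overfitting. Laplace kernel interpolation is inconsistent in fixed dimension [6]. Haas et al. [7] show that square-loss gradient flow with the ReLU neural tangent kernel (NTK) is inconsistent from times of order $N^{1+1/d}$ onward. Mallinar et al. [8] observed that overfitted networks often perform between the Bayes rule and random guessing. Kornowski et al. [9] proved bounds of this type for univariate shallow networks. George et al. [10] studied benign and harmful overfitting of shallow networks under hinge loss.

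The third kind gives exact errors for Gaussian data models whose dimension is proportional to $N$. Examples are max-margin classifiers [11] and single-layer SGD [12].

### 1.2 Motivation and Context

Getu, Kaddoum and Bennis [1] asked for the testing performance of deep binary classifiers trained with hinge or cross-entropy loss, at arbitrary depth and on general problems. For hinge loss they give the bound $P_e\le1/2$ in certain limits of the penultimate layer's norm. That bound does not separate an optimal classifier from a coin toss.

We seek the value of $P_e$ as a function of the training time. The difficulty is that the dynamics remain nonlinear and nonsmooth at infinite width, so spectral formulas for kernel regression do not apply. To our knowledge, no exact error curve was known for this problem in fixed dimension.

### 1.3 Contributions

1. We construct a training flow on an infinite Poisson sample and prove that it is unique (Theorem 1).
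2. We prove that this flow gives the exact testing error of wide deep ReLU networks trained by SGD (Theorem 2).
3. We deduce a window of Bayes optimal stopping times, whose upper end is sharp on noisy problems (Corollary 1).

The reduction to a kernel is standard [13]–[16]. We then use local weak limits, as in the objective method [20], and adapt the div–curl argument of stochastic homogenization [21]. A further argument, which moves a single sample point, determines the additive constant of the limiting classifier.

Section 2 gives the setup and Section 3 the problems. Section 4 states the results, Section 5 works out an example, and Section 6 concludes. The proofs are in the supplementary material.

*Notation:* $|\cdot|$ is the Euclidean norm, $B_R$ is the centered ball of radius $R$, and $t_+=\max(t,0)$. We write $\tilde x=(x,1)$ and $q=(d+1)/2$. The space of polynomials on $\mathbb R^d$ of degree at most $d+1$ is $\mathcal P$. For continuous $f$, the function $Jf$ is $f$ minus its $L^2(B_1)$-projection onto $\mathcal P$. We fix a smooth radial probability density $\varphi$ supported in $B_1$ and put $\varphi_t=t^{-d}\varphi(\cdot/t)$. Constants $c,C$ may change from line to line.

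## 2 Prelude and System Setup

### 2.1 Prelude

**Definition 1 (Network).** The network of depth $K$ and width $H$ is
$$z_0=\tilde x,\qquad z_k=\sqrt{2/H}\,(W_kz_{k-1})_+\quad(1\le k<K),\qquad \Phi(x)=w_K^\top z_{K-1}.$$
All weights are trained. They start as independent $\mathcal N(0,1)$ variables.

**Definition 2 (Losses).** The loss is the hinge loss $\ell(m)=(1-m)_+$ or the cross-entropy loss $\ell(m)=\ln(1+e^{-m})$. The *forces* at margin $m$ form the set $\mathcal A(m)=-\partial\ell(m)\subset[0,1]$. For hinge loss this set is $\{1\}$, $[0,1]$ or $\{0\}$ when $m<1$, $m=1$ or $m>1$, respectively.

For both losses, $a\in\mathcal A(m)$ and $a'\in\mathcal A(m')$ imply
$$(a-a')(m-m')\le0,\qquad am\le1,\qquad \ell(m)\ge(-m)_+.\tag{1}$$

Let $\Pi=\{(v_i,y_i)\}$ be a unit-intensity Poisson process on $\mathbb R^d$ with independent labels, equal to $-1$ with probability $p$ and to $1$ otherwise. Random objects are called *stationary* if their joint law with $\Pi$ is translation invariant.

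**Definition 3 (Charges and potentials).** A *charge* is a stationary signed measure $\mu=\sum_i\mu_i\delta_{v_i}$ whose weights are bounded by a constant. Its *energy* is $\mathcal E(\mu,\mu)$, where
$$\mathcal E(\mu,\nu)=\int_0^\infty\mathbb E\big[(\varphi_t*\mu)(0)\,(\varphi_t*\nu)(0)\big]\,t^d\,dt.\tag{2}$$
A *potential* of $\mu$ is a continuous random function $f$, jointly stationary with $\mu$, such that
$$Jf=-\sum_i\mu_i\,J|\cdot-v_i|.\tag{3}$$
It is *balanced* if there are jointly stationary forces $a_i\in\mathcal A(y_if(v_i))$ for which $\sum_ia_iy_i\delta_{v_i}$ has finite energy.

Informally, $f(v)=\text{const}-\sum_i\mu_i|v-v_i|$. The series (3) converges locally uniformly because, by Taylor's theorem, $J|\cdot-w|=O((1+|w|)^{-d-1})$ on each ball.

**Definition 4 (Poisson flow).** A *Poisson flow* is a stationary family of nondecreasing 1-Lipschitz functions $\alpha_i(s)$, with $\alpha_i(0)=0$, such that $\mu(s)=\sum_i\alpha_i(s)y_i\delta_{v_i}$ has two properties.

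1. The energy of the time derivative $\dot\mu(s)$ is integrable over bounded time intervals.
2. For almost every $s$, the charge $\mu(s)$ has a potential $f$, jointly stationary with $\alpha$, such that $\dot\alpha_i(s)\in\mathcal A(y_if(v_i))$ for all $i$.

Under hinge loss, each point with margin below one therefore grows a cone at unit speed in the direction of its label.

### 2.2 System Setup

Fix $d\ge2$ and $K\ge3$. The input $X\in\mathbb R^d$ has a density $\rho$ and satisfies $\mathbb E|X|^2<\infty$. The label is $Y\in\{-1,1\}$, and $p(x)=\mathbb P(Y=-1\mid X=x)$ is an arbitrary measurable function.

The training set consists of $N$ independent copies $(x_i,y_i)$ of $(X,Y)$. At each step, SGD draws $i$ uniformly from $\{1,\dots,N\}$ and updates the collection $W$ of all weights by
$$W\leftarrow W-\eta\,\nabla_W\,\ell\big(y_i\Phi(x_i)\big).\tag{4}$$
Any fixed subgradient convention may be used. The network after $T$ steps is $\Phi^{(T)}$.

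## 3 Problem Formulation

The testing error is $P_e=\mathbb P\big(Y\Phi^{(T)}(X)\le0\mid\Phi^{(T)}\big)$. Put $\bar p=\min(p,1-p)$, so that the Bayes error is $P_e^*=\mathbb E\,\bar p(X)$.

**Problem 1.** Find the limit of $P_e$ as $N\to\infty$ in terms of the distribution, the depth and the training time.

**Problem 2.** Determine how long training can continue while $P_e\to P_e^*$.

## 4 Asymptotic Testing Performance Limits

### 4.1 The Universal Profile

**Theorem 1.** *Let $d\ge2$ and $0<p<1/2$, and take either loss.*

1. *The Poisson flow exists, is unique in law, and is a function of $\Pi$.*
2. *For every $s>0$, the charge $\mu(s)$ has exactly one balanced potential $f_s$. It is a function of $\Pi$, and $\mathbb P(f_s(0)=0)=0$.*
3. *The profile*
$$\Psi_d(p,s)=\mathbb P\big(f_s(0)<0\big)\tag{5}$$
*is continuous in $s$, tends to $0$ as $s\downarrow0$, and is positive for almost every $s$.*

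*Proof.* See Appendices B–E.

We set $\Psi_d(p,s)=0$ when $s=0$ or $p\in\{0,1/2\}$.

### 4.2 Performance Limits of Deep ReLU Classifiers

**Theorem 2.** *In the setup of Section 2.2, take either loss. Let $\eta=\eta_N$ and $T=T_N$ satisfy*
$$\eta^2T\to0,\qquad \eta T\to\infty,\qquad \frac{\eta T}{N^{1+1/d}}\to\tau\in[0,\infty).\tag{6}$$
*There are thresholds $H_N$ such that, for all widths $H\ge H_N$,*
$$P_e\ \longrightarrow\ P_e(\tau):=P_e^*+\mathbb E\Big[\big(1-2\bar p(X)\big)\,\Psi_d\big(\bar p(X),\,\tau\lambda(X)\big)\Big]\tag{7}$$
*in probability, where*
$$\lambda(x)=\frac{K(K-1)}{2\pi}\left(\frac{(1+|x|^2)^{(d-1)/2}}{\rho(x)}\right)^{1/d}.\tag{8}$$

*Proof.* See Appendices A and E.

**Corollary 1.** *Under (6) with $\tau=0$, sufficiently wide networks are Bayes consistent for every distribution of Section 2.2. If $\mathbb P(0<\bar p(X)<1/2)>0$, then $P_e(\tau)>P_e^*$ for almost every $\tau>0$.*

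*Proof.* Combine (7) with Theorem 1(3) and Fubini's theorem. ∎

**Remark 1.** The function $\Psi_d$ depends only on the dimension and the loss. Its role is that of the function $p\mapsto p$ in the Cover–Hart formula.

**Remark 2.** All depths $K\ge3$ trace the same error curve, at speeds proportional to $K(K-1)$.

**Remark 3.** Each location $x$ has its own clock $\tau\lambda(x)$. Other things being equal, regions of low density overfit first.

## 5 An Example: BPSK Detection

Consider the complex baseband version of the binary phase shift keying (BPSK) problem in [1]. Here $d=2$, the labels are equally likely, and $X=(Y\sqrt{\gamma_b},0)+Z$ with $Z\sim\mathcal N(0,I_2/2)$. The parameter $\gamma_b$ is the signal-to-noise ratio. Writing $x=(x^{(1)},x^{(2)})$, we have
$$\rho(x)=\frac{e^{-|x|^2-\gamma_b}}{\pi}\cosh\big(2\sqrt{\gamma_b}\,x^{(1)}\big),\qquad \bar p(x)=\frac1{1+e^{4\sqrt{\gamma_b}|x^{(1)}|}}.$$
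With $\mathcal Q$ the Gaussian tail function, Theorem 2 gives the bit error rate
$$\mathcal Q(\sqrt{2\gamma_b})+\mathbb E\left[\tanh\big(2\sqrt{\gamma_b}|X^{(1)}|\big)\,\Psi_2\!\left(\bar p(X),\ \frac{\tau K(K-1)(1+|X|^2)^{1/4}}{2\pi\sqrt{\rho(X)}}\right)\right].$$
The network therefore matches the optimal detector for $1\ll\eta T\ll N^{3/2}$. The error rates near $1/2$ reported in [1] concern scalar inputs and the Adam optimizer, which our theorem does not cover.

## 6 Conclusions and Research Outlook

Formula (7) gives the testing error of wide deep ReLU classifiers through the Bayes optimal phase and the time scale on which they fit the label noise.

The result is asymptotic and lies in the NTK regime. We give neither an explicit $H_N$ nor a closed form for $\Psi_d$. We also do not treat $\tau=\infty$, scalar inputs, the tanh output layer of [1], or adaptive optimizers. The most immediate open question is whether the error at the moment the hinge loss reaches zero equals $\lim_{\tau\to\infty}P_e(\tau)$.

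# Supplementary Material

## Appendix A: Reduction to a Kernel Flow

Let $\theta_0$ be the angle between $\tilde x$ and $\tilde x'$, and define $\cos\theta_{k+1}=(\sin\theta_k+(\pi-\theta_k)\cos\theta_k)/\pi$. The NTK is
$$\Theta(x,x')=|\tilde x||\tilde x'|\,\kappa(\theta_0),\qquad \kappa(\theta_0)=\sum_{k=0}^{K-1}\cos\theta_k\prod_{j=k}^{K-2}\Big(1-\frac{\theta_j}{\pi}\Big).\tag{9}$$
We use four known facts. The first three concern finitely many fixed inputs as $H\to\infty$.

- **(W1)** The initial outputs converge in law to a centered Gaussian process $g_0$ with covariance $|\tilde x||\tilde x'|\cos\theta_{K-1}$ [15].
- **(W2)** At initialization, $\langle\nabla_W\Phi(x),\nabla_W\Phi(x')\rangle\to\Theta(x,x')$ in probability [13], [14].
- **(W3)** On a ball of fixed radius around the initial weights, the largest change in $\nabla_W\Phi(x)$ tends to zero in probability [14], [16].
- **(W4)** For $K\ge3$, the reproducing kernel Hilbert space (RKHS) of $\kappa$ on the sphere $\mathbb S^d$ is the Sobolev space $\mathsf H^q(\mathbb S^d)$, with equivalent norm [17], [18].

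Since $\mathbb E|g_0(x)-g_0(x')|^2\le|x-x'|^2$, we may take $g_0$ continuous. Almost surely $\mathbb E_X|g_0(X)|<\infty$.

Call a continuous positive definite kernel $\Theta$ *admissible* if the following conditions hold on every compact set $Q\subset\mathbb R^d$.

- **(K1)** For $x\in Q$, any $x'\ne x$ and $1\le|\beta|\le d+2$,
$$|\partial_x^\beta\Theta(x,x')|\le C\big(|x-x'|^{1-|\beta|}+1+|x'|\big).$$
- **(K2)** There are positive definite matrices $A_x$, continuous in $x$, such that
$$J\big[r^{-1}\Theta(x+r\,\cdot\,,x+rw)\big]\to-J|A_x(\cdot-w)|\qquad(r\to0),$$
locally uniformly in all variables.
- **(K3)** The RKHS norm satisfies $\|h\|_\Theta\le C\|h\|_{\mathsf H^q(\mathbb R^d)}$ for all $h$ supported in $Q$.

The Laplace kernel $e^{-|x-x'|}$ is admissible with $A_x=I$. For an admissible kernel we put $\lambda(x)=(\det A_x/\rho(x))^{1/d}$.

**Lemma 1.** *The kernel (9) is admissible, and its $\lambda$ is given by (8).*

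*Proof.* The derivative of $\cos\theta_{k+1}$ in $\theta_k$ is $-(1-\theta_k/\pi)\sin\theta_k$. Hence $1-\cos\theta_{k+1}$ is $\theta_k^2/2$ times a smooth positive function that equals one at zero. It follows that $\theta_{k+1}$ is smooth in $\theta_k\in[0,\pi]$, with derivative one at zero. So $\kappa$ is smooth, and $\kappa'(0)=-c_K$ with $c_K=K(K-1)/(2\pi)$.

For $x\in Q$, the spherical distance $\theta_0$ stays away from $\pi$ and is at least $c\min(1,|x-x'|)$. Its derivatives of order $j$ in $x$ are $O(\theta_0^{1-j})$. This gives (K1).

Expanding $\theta_0$ near the diagonal gives (K2) with
$$A_x^2=c_K^2\big(|\tilde x|^2I-xx^\top\big),\qquad \det A_x=c_K^d|\tilde x|^{d-1}.$$
The contribution of $\kappa(0)$ is affine up to $O(r)$, so $J$ removes it.

Finally, $x\mapsto\tilde x/|\tilde x|$ is a smooth parametrization of a hemisphere, so (W4) gives (K3). ∎

Put $r=N^{-1/d}$ and $\|\cdot\|_r^2=r\|\cdot\|_\Theta^2$. The *kernel flow* is the subgradient flow of $\sum_i\ell(y_ig(x_i))$ in this norm, started at $g_0$:
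$$g_s=g_0+\frac1r\sum_i\alpha_i(s)y_i\Theta(x_i,\cdot),\qquad a_i(s):=\dot\alpha_i(s)\in\mathcal A\big(y_ig_s(x_i)\big).\tag{10}$$
By [19], the flow exists, its right derivative satisfies (10) at every time, and its speed is nonincreasing. Let $\Lambda=\sum_i\ell(y_ig_0(x_i))$, so that $\mathbb E\Lambda=O(N)$. Then
$$\sum_i\ell(y_ig_s(x_i))\le\Lambda,\qquad\int_0^\infty\|\dot g_s\|_r^2\,ds\le\Lambda,\qquad\|\dot g_s\|_r^2\le\frac\Lambda s.\tag{11}$$

**Lemma 2.** *Let $\eta^2T\to0$ and $\tau_N=\eta T/N^{1+1/d}$. If $H$ grows fast enough, then the values of $\Phi^{(T)}$ and $g_{\tau_N}$ at two independent test inputs can be coupled so that they differ by $o_P(1)$.*

*Proof.* Fix the data, the test inputs and the sampled indices, and let $H\to\infty$. By (W2), (W3) and induction, the weights stay in a ball of fixed radius around their initial values. With (W1), the outputs converge in law to those of the recursion
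$$G_0=g_0,\qquad G_{t+1}=G_t+\eta\,a\,y_i\Theta(x_i,\cdot),\qquad a\in\mathcal A(y_iG_t(x_i)).$$
For hinge loss, each margin equals $\pm g_0(x_i)$ plus one of finitely many numbers. The kink is therefore hit with probability zero.

It remains to compare $G_t$ with the flow, by an argument like that of [24]. Put $e_t=G_t-g_{t\eta r/N}$ and $V^2=N^{-1}\sum_i\Theta(x_i,x_i)$. Over one step, both processes move by at most $\eta V$ in root mean square. Both mean velocities are negative subgradients of the same convex function. Monotonicity of subgradients therefore gives, conditionally on the data,
$$\mathbb E\|e_{t+1}\|_\Theta^2\le\mathbb E\|e_t\|_\Theta^2+8\eta^2V^2.$$
Since $\mathbb EV^2=K\,\mathbb E|\tilde X|^2<\infty$, we get $\|e_T\|_\Theta=o_P(1)$. Finally, $|e_T(x)|\le\|e_T\|_\Theta\,\Theta(x,x)^{1/2}$. ∎

From now on we condition on $g_0$. It is thus a fixed continuous function with $\mathbb E|g_0(X)|<\infty$.

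## Appendix B: Uniqueness of the Poisson Flow

In this appendix $0<p<1$. Two stationary objects over $\Pi$ can be coupled conditionally independently given $\Pi$, and the coupling is stationary. If two such copies of an object agree almost surely, the object is a function of $\Pi$. We need three further observations.

- Equation (3) is equivalent to $\partial^\beta f=-(\partial^\beta|\cdot|)*\mu$ for all $|\beta|=d+2$.
- A stationary random polynomial is constant, since its values along each ray are tight. Hence two jointly stationary potentials of one charge differ by a constant.
- If $S_{\mu\nu}$ is the uncentered cross-spectral measure, then $\mathcal E(\mu,\nu)=c\int|\xi|^{-d-1}dS_{\mu\nu}$.

By the last observation, a charge of finite energy satisfies
$$\mathbb E|\varphi_t*\mu(0)|^2\le Ct^{-d-1}.\tag{12}$$
In particular it is *neutral*: its spatial average is almost surely zero.

The next lemma turns a pointwise sign condition into an energy inequality. It needs no moment assumption on the potential.

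**Lemma 3.** *Let $\nu$ and $\sigma$ be charges of finite energy, and let $u$ be a potential of $\sigma$, all jointly stationary. If $\nu_iu(v_i)\le0$ for every $i$, then $\mathcal E(\nu,\sigma)\le0$.*

*Proof.* **Step 1: frequency decomposition.** Away from zero, the Fourier transform of $-|v|$ is $c_d|\xi|^{-2q}$ with $c_d>0$. Choose a smooth radial $w$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_{j\in\mathbb Z}w(2^j\xi)=1$ for $\xi\neq0$. Define
$$\hat k_j(\xi)=c_d|\xi|^{-2q}w(2^j\xi),\qquad u_j=k_j*\sigma.$$
Then $k_j=2^jk_0(\cdot/2^j)$. Choose a radial Schwartz function $\psi$ such that $\hat\psi$ has compact support and equals one on $B_3$. Put $\psi_j=2^{-jd}\psi(\cdot/2^j)$ and
$$\epsilon_j^2=2^{2qj}\big(\mathbb E|\psi_j*\nu(0)|^2+\mathbb E|\psi_j*\sigma(0)|^2\big).$$
The spectral formula gives $\sum_j\epsilon_j^2<\infty$. Since $u_j=k_j*\psi_j*\sigma$,
$$\|\partial^\beta u_j(0)\|_{L^2(\mathbb P)}\le C2^{j(q-|\beta|)}\epsilon_j.\tag{13}$$

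Let $R=2^L$ and $b=u-\sum_{j\le L}u_j$. For $|\beta|=d+2$ we have $\partial^\beta b=\sum_{j>L}\partial^\beta u_j$. Indeed, $\partial^\beta|\cdot|+\sum_j\partial^\beta k_j$ has spectrum in $\{0\}$ and decays at infinity, so it vanishes. Thus $b$ is smooth, grows at most polynomially, and has spectrum in the closure of $B_{1/R}$.

**Step 2: testing the inequality.** Take a Schwartz function $\chi\ge0$ with integral one and spectrum in $B_1$. Put $\chi_R=R^{-d}\chi(\cdot/R)$. For $j\le L$, the function $\hat\psi_j$ equals one on the spectrum of $\chi_Ru_j$. Likewise, $\hat\psi_L$ equals one on the spectrum of $\chi_Rb$. Therefore
$$0\ge\int\chi_Ru\,d\nu=\sum_{j\le L}\int\chi_RZ_j+\int\chi_R\,(\psi_L*\nu)\,b,\qquad Z_j=(\psi_j*\nu)\,u_j.\tag{14}$$

**Step 3: the last integral vanishes.** Let $P\in\mathcal P$ be the Taylor polynomial of $b$ at zero. By (13),
$$\|b(v)-P(v)\|_{L^2(\mathbb P)}\le CR^q(|v|/R)^{d+2}.$$
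By stationarity, every $b(v)$ has the law of $u(0)-\sum_{j\le L}u_j(0)$, which is $O_P(R^q)$. Evaluate $b(R\,\cdot)$ on a fixed finite set that determines the elements of $\mathcal P$. This shows that all coefficients of $P(R\,\cdot)$ are $O_P(R^q)$.

The field $\psi_L*\nu$ has $L^2(\mathbb P)$ norm at most $R^{-q}\epsilon_L$. So the last integral in (14) is $O_P(\epsilon_L)=o_P(1)$ as $L\to\infty$.

**Step 4: expectations.** We have $\sum_j\mathbb E|Z_j(0)|\le C\sum_j\epsilon_j^2<\infty$. The sums in (14) are dominated by spatial averages of the integrable stationary field $\sum_j|Z_j|$, so they are uniformly integrable. Their positive parts tend to zero in probability, and hence in mean. Their expectations converge to $c_d\int|\xi|^{-2q}dS_{\nu\sigma}$, which is therefore nonpositive. ∎

**Lemma 4.** *There is at most one law of a Poisson flow, and such a flow is a function of $\Pi$.*

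*Proof.* Couple two flows conditionally independently given $\Pi$, and let $\sigma(s)$ be the difference of their charges. For almost every $s$, include their potentials in the coupling and call the difference $u$. By (1), $\dot\sigma_i(s)u(v_i)\le0$. Lemma 3 and Fubini's theorem give
$$\mathcal E(\sigma(s),\sigma(s))=2\int_0^s\mathcal E(\dot\sigma(t),\sigma(t))\,dt\le0.$$
Hence $\sigma=0$. ∎

## Appendix C: Local Limits of the Kernel Flow

Let $\Theta$ be admissible. In this appendix we only need $Nr^d\to1$.

Take a base point $U$, independent of the sample, with a bounded and compactly supported density that vanishes on $\{\rho=0\}$. Define
$$v_i=\frac{x_i-U}r,\qquad\Pi_N=\{(v_i,y_i)\},\qquad g_s^U(v)=g_s(U+rv),\qquad h_i=J\big[r^{-1}\Theta(U+r\,\cdot\,,x_i)\big].$$
Marked point processes carry the vague topology, and functions carry the locally uniform topology. The norm $\|\cdot\|_{\mathrm{Lip}(B)}$ is the supremum norm plus the Lipschitz constant on $B$.

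**Lemma 5.** *Suppose that $0<p(U)<1$ almost surely and $\tau_N\to\tau\in[0,\infty)$.*

*(a) For every ball $B$ and every $s_0<\infty$, the following variables are tight:*
$$\sum_i\|h_i\|_{\mathrm{Lip}(B)},\qquad\int_0^{s_0}\sup_B|g_s^U|\,ds,\qquad\sup_B|g_{\tau_N}^U|.$$

*(b) The tuple $(U,\Pi_N,\alpha,g^U_{\tau_N})$ is tight. Condition any subsequential limit on $U=x$. Map space by $v\mapsto A_xv/\lambda(x)$, and multiply both time and $\alpha$ by $\lambda(x)$. For almost every $x$, the result is a Poisson flow with parameter $p(x)$, together with a potential of $\mu(\lambda(x)\tau)$. This potential is balanced if $\tau>0$.*

*Proof.* **Step 1: the points and the nonpolynomial part.** By Lebesgue differentiation, for almost every value of $U$ the process $\Pi_N$ converges in total variation on bounded sets to a Poisson process. The limit has intensity $\rho(U)$ and label parameter $p(U)$. The maximal function of $\rho$ is finite almost everywhere, so the expected number of points in $B_R$ is at most $C(U)R^d$ for all $R$ and $N$.

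By (K1) and Taylor's theorem,
$$\|h_i\|_{\mathrm{Lip}(B)}\le C\big((1+|v_i|)^{-d-1}+r^{d+1}(1+|x_i|)\big).\tag{15}$$
The first terms have a tight sum with uniformly small tails. The second terms sum to $O_P(r)$. Since $g_0$ is continuous,
$$Jg_s^U=\sum_i\alpha_i(s)y_ih_i+o(1),\qquad0\le\alpha_i(s)\le s.\tag{16}$$
By (K2), any limit of (16) is equation (3) for the kernel $-|A_U(v-w)|$.

**Step 2: the polynomial part.** A nonzero polynomial has a constant strict sign on some rational open cone, outside a ball. Almost surely, each of these countably many regions contains Poisson points of both labels. So no nonzero $P\in\mathcal P$ satisfies $y_iP(v_i)\ge0$ for all $i$.

Fix a norm on $\mathcal P$ and let $\varepsilon>0$. By compactness of the unit sphere, there is an $M$ such that, for large $N$ and with probability at least $1-\varepsilon$,
$$\|P\|\le M\max_{|v_i|\le M}\big(-y_iP(v_i)\big)_+\qquad\text{for all }P\in\mathcal P.$$
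Apply this to $P=g_s^U-Jg_s^U$ and use (1) and (16). Uniformly in $s\le s_0$,
$$\sup_B|g_s^U|\le O_P(1)\Big(1+\sum_{|v_i|\le M}\ell(y_ig_s(x_i))\Big).$$
By (11), the last sum has average at most $CM^dr^d\Lambda$ over $U$. This proves (a) and the tightness in (b).

Shifting $U$ by $rv$ changes its law by $o(1)$ in total variation. Hence all limits are stationary given $U$.

**Step 3: energy of the forces.** Let $\zeta$ be a smooth, compactly supported cutoff equal to one near the support of $U$. By (K3) and duality,
$$\Big\|\zeta\sum_ia_i(s)y_i\delta_{x_i}\Big\|^2_{\mathsf H^{-q}}\le Cr\|\dot g_s\|_r^2.$$
For fixed $t_0$ and small $r$, we have $\int_0^{t_0}|\hat\varphi(tr\xi)|^2t^d\,dt\le Cr^{-2q}(1+|\xi|)^{-2q}$. Plancherel's theorem in the variable $U$ then gives
$$\int_0^{t_0}\mathbb E_U\Big|\sum_ia_i(s)y_i\varphi_t(v_i)\Big|^2t^d\,dt\le Cr^d\|\dot g_s\|_r^2,\tag{17}$$
with $C$ independent of $t_0$.

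If $\tau>0$, then (11) and Fatou's lemma show that any limit of the forces $a(\tau_N)$ has finite energy. The graph of $\mathcal A$ is closed, so the limiting potential is balanced.

**Step 4: the flow equation.** Let $S$ be an independent exponential time. Pass to a further subsequence along which $(S,g_S^U,a(S))$ also converges jointly, to $(S,f,a)$. Then $a_i\in\mathcal A(y_if(v_i))$. By (11) and (17), the energy of these forces has finite mean over $(S,U)$.

Passing to the limit in $\int h(s)a_i(s)\,ds=\int h\,d\alpha_i$, for smooth compactly supported $h$, gives
$$\mathbb E[a_i\mid S,U,\Pi,\alpha]=\dot\alpha_i(S).$$
Jensen's inequality now yields property 1 of Definition 4.

Take a conditionally independent copy $(f',a')$ given $(S,U,\Pi,\alpha)$. Then $f'-f$ is a constant $c$, and (1) gives $c\,y_i(a_i'-a_i)\le0$ for every $i$. Both force measures are neutral, so $a'=a$ whenever $c\ne0$. In either case $a'_i\in\mathcal A(y_if(v_i))$. This set is convex, so averaging over $a'$ gives $\dot\alpha_i(S)\in\mathcal A(y_if(v_i))$. This is property 2.

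The change of variables in (b) makes the intensity one and the kernel $-|v-w|$. It preserves finiteness of energy. ∎

We will use a *reference model*. It has the Laplace kernel, $g_0=0$, $X$ uniform on $[0,1]^d$, constant $p$, and $U$ uniform on $[1/3,2/3]^d$. In this model $\lambda=1$. Applying Lemma 5 to it, together with Lemma 4, proves Theorem 1(1) and the existence assertion in Theorem 1(2).

## Appendix D: The Additive Constant

Fix $\tau>0$ and $p\in(0,1)\setminus\{1/2\}$. Let $F$ be the potential of $\mu(\tau)$ for which $\arctan F$ has spatial average zero. It is a function of $\Pi$, and every potential of $\mu(\tau)$ has the form $F+c$. The sign of the classifier depends on $c$, so we must show that balance determines it.

For continuous $u$, let $[u]$ be the least constant such that
$$\Big|\int u\,d\omega\Big|^2\le[u]^2D(\omega),\qquad D(\omega)=-\iint|v-w|\,\omega(dv)\,\omega(dw),$$
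for all compactly supported signed measures $\omega$ of total mass zero. In particular,
$$|u(v)-u(w)|^2\le2[u]^2|v-w|.\tag{18}$$

We will add finitely many random points, with prescribed labels, to $\Pi$. Points added together are independent of $\Pi$ and have a bounded, almost everywhere continuous joint density. By the Mecke formula [22], the enlarged process is absolutely continuous with respect to $\Pi$. Thus $F$ is defined for it, and almost sure properties carry over. For one added point in a ball $B$, the Radon–Nikodym derivative is at most a constant times the number of points in $B$.

**Lemma 6.** *For every ball $B\supset B_1$ and every $\varepsilon>0$, there is an $M$ such that each statement below holds with probability at least $1-\varepsilon$. The constant $M$ does not depend on $n$, on $k$, or on the laws of the added points.*

*(a) If $F^+$ corresponds to adding $n$ points in $B$, then $[F^+-F]^2\le Mn$.*

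*(b) For $0\le j\le k$, let $F^j$ correspond to adding the single point $(Z_j,y)$ with $Z_j\in B$. Then, simultaneously for all $j$, the function $F^j$ is $M$-Lipschitz on $B$ and*
$$[F^j-F]^2\le M,\qquad[F^{j+1}-F^j]^2\le M|Z_{j+1}-Z_j|\quad(j<k).$$

*Proof.* Work first in the reference model, in the local coordinates $v$. When the squared distance between two kernel flows is differentiated, their common sample points contribute nonpositive terms by (1). For $n$ added points this gives
$$\frac12\frac d{ds}\|g_s^+-g_s\|_r^2\le n\Big(1+\sup_B|g_s^U|\Big).$$
By Lemma 5(a), $\|g_s^+-g_s\|_r^2\le Mn$ for all $s\le\tau$, on an event of high probability that does not depend on the added points.

Let $g^z$ be the flow with one point added at $z\in B$. The last bound controls the oscillation of $g_s^z-g_s$ on $B$. Equations (15) and (16) control the Lipschitz norm of $Jg_s^z$. For the remaining polynomial part, the oscillation on $B$ controls the Lipschitz constant. Hence $g_s^z$ has Lipschitz constant at most $M'(1+\sup_B|g_s^U|)$ on $B$, uniformly in $z$.

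Now compare two positions $z$ and $z'$, with forces $a$ and $a'$. Their contribution to $\frac12\frac d{ds}\|g^z-g^{z'}\|_r^2$ is
$$(a-a')\,y\big(g^z(z)-g^{z'}(z')\big)+a\,y\big(g^{z'}(z')-g^{z'}(z)\big)+a'\,y\big(g^z(z)-g^z(z')\big).$$
The first term is nonpositive by (1), and the Lipschitz estimate bounds the other two. After enlarging $M$, we get $\|g_\tau^z-g_\tau^{z'}\|_r^2\le M|z-z'|$.

Finally, let $N\to\infty$. By Lemmas 4 and 5, $(\Pi_N,g_\tau^U-g_\tau^U(0))$ converges in law to $(\Pi,F-F(0))$. The same is true with $N+n$ samples and the same $r$.

Adding $n$ points amounts to reweighting a sample of size $N+n$ by a sum of bounded weights over $n$-tuples of its points in $B$. These sums are uniformly integrable and almost surely continuous in the limit. So in every joint subsequential limit, each field equals $F$ of its own configuration, up to a constant. The bounds pass to the limit because
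$$\frac1r\iint e^{-r|v-w|}\,\omega(dv)\,\omega(dw)\to D(\omega).\qquad∎$$

**Lemma 7.** *There is a deterministic $c$ such that every balanced potential of $\mu(\tau)$ equals $F+c$.*

*Proof.* For cross-entropy loss, the spatial average of the force measure of $F+c$ is deterministic and strictly decreasing in $c$. Neutrality therefore determines $c$.

For hinge loss, define the residuals $e_i=y_i-F(v_i)$. Let $\pi$ be their spatial distribution, which is deterministic by ergodicity. For the potential $F+c$, the number $a_iy_i+\mathbb I\{y_i=-1\}$ lies in $[0,1]$. It equals one if $e_i>c$ and zero if $e_i<c$. Neutrality thus requires
$$\pi((c,\infty))\le p\le\pi([c,\infty)).\tag{19}$$

**Step 1: nonuniqueness creates a gap.** Suppose the solutions of (19) form a nondegenerate interval. After adding a deterministic constant to $F$, this interval is $[-\delta,\delta]$. Then no residual lies in $(-\delta,\delta)$, and $\pi([\delta,\infty))=p$. By maximality of the interval,
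$$\vartheta:=\min\big\{\pi([\delta,5\delta/4]),\ \pi([-5\delta/4,-\delta])\big\}>0.$$
Call a point *upper* if $e_i\ge\delta$ and *lower* otherwise. Define a charge by
$$\nu_i=\mathbb I\{i\text{ is upper}\}-\mathbb I\{y_i=-1\}.$$
It is neutral. Its difference from the force measure of a balanced potential has a single sign, so the two coincide. Hence $\nu$ has finite energy.

Fix a ball $B\supset B_1$ and a label $y$. Let $Z$ and $Z'$ be independent and uniform in $B$. We will show that an added point has the same type at $Z$ as at $Z'$. For large $b$, put
$$R=b^{7/3},\qquad k=\lceil b^{8/3}\rceil,\qquad Z_j=Z+\frac jk(Z'-Z),\qquad u^j=F^j-F.$$
The densities of the $Z_j$ are uniformly bounded. Let $\nu^j$ be the charge $\nu$ of the configuration with $(Z_j,y)$ added.

We work on the event that Lemma 6(b) holds and $\Pi$ has at most $M$ points in $B$. For large $M$, this event has probability at least $1-2\varepsilon$.

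**Step 2: each $u^j$ varies slowly.** Define
$$V^j(v)=\sum_i\varphi_b(v-v_i)\,|u^j(v_i)-u^j(v)|,$$
where the sum is over $\Pi$. The average of $V^j$ over $B_R$ equals $\int u^j\,d\omega$, where $\omega$ is a signed mixture of the dipoles $\delta_{v_i}-\delta_v$. These dipoles have length at most $b$.

Two such dipoles, based at $v$ and $v'$, have $D$-inner product at most $Cb^2/|v-v'|$ in absolute value. The smoothed counts $\sum_i\varphi_b(v-v_i)$ have bounded second moments. Since $d\ge2$, it follows that $D(\omega)$ is bounded, for all choices of signs, by one random variable of mean at most $Cb^2/R$. Therefore
$$\max_j\frac1{\operatorname{vol}B_R}\int_{B_R}V^j=O_P\big(b/\sqrt R\big)=o_P(1).\tag{20}$$

**Step 3: each $u^j$ is small on most of $B_R$.** We claim that, outside a further event of probability $o(1)$, every $j$ satisfies $|u^j|<3\delta/4$ on more than half of $B_R$.

Suppose $u^j(v)\ge3\delta/4$. If $|u^j(v_i)-u^j(v)|\le\delta/4$, the residual of point $i$ has decreased by at least $\delta/2$. Such a point cannot change from lower to upper. It does change from upper to lower if $e_i\in[\delta,5\delta/4]$. So for every point $i$ of $\Pi$,
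$$\nu_i-\nu_i^j\ge\mathbb I\{e_i\in[\delta,5\delta/4]\}-\frac8\delta|u^j(v_i)-u^j(v)|.$$
The case $u^j(v)\le-3\delta/4$ is symmetric. Thus, whenever $|u^j(v)|\ge3\delta/4$,
$$|\varphi_b*\nu^j(v)|\ge\vartheta_b(v)-|\varphi_b*\nu(v)|-\frac8\delta V^j(v)-Cb^{-d}.\tag{21}$$
Here $\vartheta_b(v)$ is the smaller of the $\varphi_b$-smoothed counts of points with residuals in the two intervals that define $\vartheta$.

By the ergodic theorem, $\vartheta_b(v)\to\vartheta$ and $\varphi_b*\nu(v)\to0$ in mean, uniformly in $v$. Together with (20), this shows that with probability $1-o(1)$, for every $j$, the right side of (21) exceeds $\vartheta/2$ on at least three quarters of $B_R$.

Failure of the claim at $j$ then forces $|\varphi_b*\nu^j|\ge\vartheta/2$ on a quarter of $B_R$. For $\nu$ itself, this has probability $O(b^{-d-1})$ by (12). By the bound on the Radon–Nikodym derivative, the probability for $\nu^j$ is $O(Mb^{-d-1})$ on our event. The union bound gives $O(Mkb^{-d-1})=o(1)$, since $d\ge2$. This proves the claim.

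**Step 4: the added point cannot cross the gap.** Suppose its type differs at $Z_j$ and $Z_{j+1}$. Then $|F^j(Z_j)-F^{j+1}(Z_{j+1})|\ge2\delta$. By Lemma 6(b) and (18),
$$|u^j-u^{j+1}|\ge2\delta-O(1/k)-O\big(\sqrt{R/k}\big)>\frac{3\delta}2\qquad\text{throughout }B_R.$$
By Step 3, however, there is a point of $B_R$ where both $|u^j|$ and $|u^{j+1}|$ are below $3\delta/4$. This is a contradiction.

Letting $b\to\infty$ and then $\varepsilon\to0$, the types at $Z$ and $Z'$ agree almost surely. The ball $B$ was arbitrary, so the type of an added point is almost everywhere constant in its position. This constant is a translation-invariant function of $\Pi$, and hence deterministic. By the Mecke formula, the type of every point of $\Pi$ is determined by its label.

**Step 5: conclusion.** The fraction of upper points is $p$, and $p\notin\{0,1/2,1\}$. So the upper points are exactly the negative ones. This means $y_iF(v_i)\ge1+\delta$ for every $i$.

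Now add two points with opposite labels at a very small distance. By Lemma 6(a), (18) and the continuity of $F$, the values of $F^+$ at these points differ by less than two with positive probability. This contradicts the margin bound, which carries over by absolute continuity. Hence (19) has a unique solution. ∎

**Proof of Theorem 1(2).** It remains to exclude an atom at zero. The series for $\partial^\beta f_\tau$ with $|\beta|=d+2$ converges uniformly on a complex neighborhood of each point outside $\{v_i\}$. So $f_\tau$ is real analytic on $\mathbb R^d\setminus\{v_i\}$, which is connected since $d\ge2$.

The function $f_\tau$ is not identically zero, because its force measure would then have average $|\ell'(0)|(1-2p)\ne0$. Its zero set is therefore Lebesgue null. Stationarity gives $\mathbb P(f_\tau(0)=0)=0$. ∎

## Appendix E: The Testing Error

**Proposition 1.** *Let $\Theta$ be admissible, $\tau_N\to\tau\in[0,\infty)$ and $\tau_NN^{1+1/d}\to\infty$. The testing error of $g_{\tau_N}$ converges in probability to the right side of (7), with $\lambda=(\det A/\rho)^{1/d}$. This remains true if the value at a test input is perturbed by $o_P(1)$.*

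*Proof.* Inputs with $p(x)=1/2$ contribute $1/2$ whatever the predicted sign. At such inputs we treat a zero output as a positive prediction. This does not affect Theorem 2, as explained after the proof.

The law of $X$ can be approximated in total variation by the laws allowed for $U$. By symmetry between the labels, it suffices to treat $p(U)<1/2$.

**Case 1: $0<p(U)<1/2$ and $\tau>0$.** By Lemmas 4, 5 and 7, $g_{\tau_N}(U)$ converges, jointly with $(U,\Pi_N)$, to $f_{\tau\lambda(U)}(0)$. Given $U$, this limit has no atom at zero and is negative with probability $\Psi_d(p(U),\tau\lambda(U))$.

**Case 2: $0<p(U)<1/2$ and $\tau=0$.** For $h\in C_c^\infty$, the standard inequality for convex gradient flows [19] gives
$$\frac1N\sum_i\ell\big(y_ig_{\tau_N}(x_i)\big)\le\frac1N\sum_i\ell\big(y_i(g_0+h)(x_i)\big)+\frac{\|h\|_\Theta^2}{2\tau_NN^{1+1/d}}.$$
Such $h$ are dense in $L^1(\rho)$. Put $C_p(c)=(1-p)\ell(c)+p\ell(-c)$. The expected training loss then has limit superior at most $\mathbb E\inf_cC_{p(X)}(c)$.

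The training loss equals the Lebesgue integral, over the base point, of $\sum_{v_i\in[0,1]^d}\ell(y_ig_{\tau_N}(x_i))$. Where $0<p<1$, Lemma 5 shows that every local limit is a potential of the zero charge, and hence a constant $c$. Its expected loss in the unit cube is $\rho\,\mathbb EC_p(c)$.

Apply Fatou's lemma on bounded sets that exhaust $\{0<p<1\}$. The resulting lower bound already equals the upper bound above. So $c$ minimizes $C_p$ almost surely, and in particular $c>0$ when $p<1/2$. For the same reason, the loss contributed by base points with $p\in\{0,1\}$ tends to zero.

**Case 3: $p(U)=0$.** Steps 1 and 3 of the proof of Lemma 5 still apply. All limiting force measures are nonnegative and neutral, and hence zero. So $Jg^U_{\tau_N}\to0$ locally.

With probability tending to one, all margins in a fixed ball $B_R$ exceed $1/2$. For $\tau>0$ this follows from the vanishing of the forces, and for $\tau=0$ from the end of Case 2. Thus $g^U_{\tau_N}=P+o_P(1)$ on $B_R$, where $P\in\mathcal P$ exceeds $2/5$ at every sample point in $B_R$.

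The sets $\{P\le2/5\}$ form a class of finite VC dimension. By the $\varepsilon$-net theorem [23], those containing no sample point occupy a fraction of $B_R$ that vanishes in probability as $N\to\infty$ and then $R\to\infty$. Averaging over shifts of $U$ gives $\mathbb P(g_{\tau_N}(U)<1/3)\to0$.

**Conclusion.** The three cases give convergence of the expected error, and each is stable under $o_P(1)$ perturbations. Around two independent test inputs, the limiting Poisson processes are independent. Each limiting sign is a function of its own input and process. So the variance of the testing error tends to zero. ∎

**Proof of Theorem 2.** Combine Lemmas 1 and 2 with Proposition 1.

We check that zero outputs do not matter. Fix $N$, the data, the sampled indices and a test input $x$ outside the sample. The increment $G_T(x)-g_0(x)$ depends on $g_0$ only through its values on the sample. The covariance in (W1) is strictly positive definite, because for $K\ge3$ the power series of $\cos\theta_{K-1}$ in $\cos\theta_0$ has nonnegative coefficients, with infinitely many positive ones of each parity [17]. Hence $g_0(x)$ has a density given its values on the sample, and $G_T(x)\ne0$ almost surely. After enlarging $H_N$, we therefore have $\mathbb P(\Phi^{(T)}(X)=0)\to0$. ∎

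**Proof of Theorem 1(3).** In the reference model, the expected error tends to $p+(1-2p)\Psi_d(p,\tau)$ along every sequence $\tau_N\to\tau$ allowed in Proposition 1. Thus $\Psi_d$ is jointly measurable. A diagonal argument shows that it is continuous in $s$ on $[0,\infty)$.

For positivity, suppose that $\{s\le\tau:\Psi_d(p,s)=0\}$ has Lebesgue measure $m>0$. At such times $f_s\ge0$ everywhere, so every negative point has force at least $1/2$. By Fubini's theorem, almost surely every negative point has $\alpha_i(\tau)\ge m/2$.

Choose a nonzero, finitely supported signed measure $\omega$ that annihilates $\mathcal P$, and put $\Gamma(w)=\int|v-w|\,\omega(dv)$. This function is continuous, is not identically zero, and is $O((1+|w|)^{-d-1})$.

Add $n$ independent uniform negative points in a ball on which $\Gamma$ has one sign and $|\Gamma|\ge c>0$. By (3) and absolute continuity,
$$\Big|\int(F^+-F)\,d\omega\Big|\ge\frac{cnm}2-\tau\sum_{v_i\in\Pi}|\Gamma(v_i)|.$$
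By Lemma 6(a), the left side is $O_P(\sqrt n)$. Letting $n\to\infty$ gives a contradiction. ∎

## References

[1] T. M. Getu, G. Kaddoum and M. Bennis, "Fundamental limits of deep learning-based binary classifiers trained with hinge loss," arXiv:2309.06774.

[2] T. Cover and P. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory*, 1967.

[3] J. Lin, R. Camoriano and L. Rosasco, "Generalization properties and implicit regularization for multiple passes SGM," *ICML*, 2016.

[4] Z. Ji, J. D. Li and M. Telgarsky, "Early-stopped neural networks are consistent," *NeurIPS*, 2021.

[5] J. Zhou, P. Wang, Y. Lei, Y. Ying and D.-X. Zhou, "Optimal rates for generalization of gradient descent methods with deep neural networks," arXiv:2606.06764.

[6] A. Rakhlin and X. Zhai, "Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon," *COLT*, 2019.

[7] M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart, "Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension," *NeurIPS*, 2023.

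[8] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran, "Benign, tempered, or catastrophic: A taxonomy of overfitting," *NeurIPS*, 2022.

[9] G. Kornowski, G. Yehudai and O. Shamir, "From tempered to benign overfitting in ReLU neural networks," *NeurIPS*, 2023.

[10] E. George, M. Murray, W. Swartworth and D. Needell, "Training shallow ReLU networks on noisy data using hinge loss: When do we overfit and is it benign?" *NeurIPS*, 2023.

[11] A. Montanari, F. Ruan, Y. Sohn and J. Yan, "The generalization error of max-margin linear classifiers: Benign overfitting and high dimensional asymptotics in the overparametrized regime," arXiv:1911.01544.

[12] F. Mignacco, F. Krzakala, P. Urbani and L. Zdeborová, "Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification," *NeurIPS*, 2020.

[13] A. Jacot, F. Gabriel and C. Hongler, "Neural tangent kernel: Convergence and generalization in neural networks," *NeurIPS*, 2018.

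[14] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang, "On exact computation with an infinitely wide neural net," *NeurIPS*, 2019.

[15] A. G. de G. Matthews, M. Rowland, J. Hron, R. E. Turner and Z. Ghahramani, "Gaussian process behaviour in wide deep neural networks," arXiv:1804.11271.

[16] Z. Allen-Zhu, Y. Li and Z. Song, "A convergence theory for deep learning via over-parameterization," *ICML*, 2019.

[17] A. Bietti and F. Bach, "Deep equals shallow for ReLU networks in kernel regimes," *ICLR*, 2021.

[18] L. Chen and S. Xu, "Deep neural tangent kernel and Laplace kernel have the same RKHS," *ICLR*, 2021.

[19] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[20] D. Aldous and J. M. Steele, "The objective method: Probabilistic combinatorial optimization and local weak convergence," in *Probability on Discrete Structures*, Springer, 2004.

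[21] V. V. Jikov, S. M. Kozlov and O. A. Oleinik, *Homogenization of Differential Operators and Integral Functionals*, Springer, 1994.

[22] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[23] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

[24] R. Bassily, V. Feldman, C. Guzmán and K. Talwar, "Stability of stochastic gradient descent on nonsmooth convex losses," *NeurIPS*, 2020.
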